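\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\epsilon}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\DB}{\mathrm{D}_{\mathrm{B}}}
\newcommand{\Dtr}{\mathrm{D}_{\mathrm{tr}}}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\ket}[1]{|#1\rangle}
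\newcommand{\bra}[1]{\langle #1|}
\newcommand{\kb}[2]{|#1\rangle\!\langle #2|}
\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\Var}{\mathbf{Var}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Poi}{Poi}
\DeclareMathOperator{\Imag}{Im}

\begin{document}

\title{Quantum state testing from tomography data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how much is lost in testing an unknown quantum state when one must work from tomography data, or from any other classical record of the state. Let $\rho$ have dimension $d$ and rank at most $r$, with no other assumption on its spectrum. Suppose a testing problem can be solved with $n$ copies by a tester that tolerates perturbations of size $\eps$ in Bures distance. We show that it can be solved by classical post-processing (not necessarily efficient) of one fixed tomography measurement on $O(\sqrt{n\cdot rd/\eps^2})$ copies. This is the geometric mean of the cost of the tester and the cost of tomography. Without tolerance, $O(n\sqrt{rd})$ copies suffice. The measurement outcome is a square root of $\rho$ plus Gaussian noise, so these results compare quantum testing with a classical Gaussian model.

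For $1\lesssim n\eps^2\lesssim rd$, the bound is optimal up to a logarithmic factor among all classical experiments, even those that no measurement realizes. We prove this for pure states whenever $\eps$ is below a constant, and for higher rank in the limit of small $\eps$. Finally, we determine the loss spectrum by spectrum. For states within a constant factor of a full-rank $\sigma$ in the semidefinite order, the best classical experiment loses a worst-case factor of $\sqrt{h(\sigma)}$, up to a logarithm. Here $h(\sigma)$ is the largest $h$ such that $h$ pairs of eigenvalues of $\sigma$ have ratio at least $h$.
\end{abstract}

\section{Introduction}

Learning a $d$-dimensional state of rank $r$ to Bures distance $\eps$ takes $\Theta(rd/\eps^2)$ copies \cite{Yue23,PSTW25}. Many questions about the state can be answered much more cheaply. B\u{a}descu, O'Donnell and Wright \cite{BOW19} showed that $O(d/\eps^2)$ copies suffice to certify any mixed state, which saves a factor of $d$ over full-rank tomography. Their tester, like most others, performs a measurement built for the question at hand.

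Now suppose the question is not known when the copies are measured. An experimenter might perform the tomography measurement, on far too few copies to learn the state, and store the outcome. How much of the saving of a tailored tester can be recovered from this record?

There is also a structural reason to ask. Quantum testing has long been guided by analogies with classical statistics, but the analogies are established one problem at a time. One would like a single classical model whose sample complexity tracks the copy complexity of \emph{every} testing problem, including problems about pure, low-rank and badly conditioned states. How closely can any classical model do this? We show that the two questions have the same answer.

\subsection{Our results}

A \emph{testing problem} is a pair $(\cC_0,\cC_1)$ of disjoint sets of states. An \emph{experiment} assigns to each state $\rho$ some data, which is either a quantum state or, for a \emph{classical} experiment, a draw from a probability distribution. The dependence on $\rho$ may be arbitrary. An experiment \emph{solves} a problem with error $\delta$ if some test on the data outputs $b$ with probability at least $1-\delta$ whenever $\rho\in\cC_b$. The default error is $1/3$. We write $\sQ_n$ for the experiment $\rho\mapsto\rho^{\otimes\lceil n\rceil}$. The letters $C,c$ denote positive universal constants.

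For a problem about states of rank at most $r$, we say that $n$ copies solve it \emph{with tolerance $\eps$} if they solve the larger problem in which each $\cC_b$ is replaced by all states of rank at most $r$ within Bures distance $\eps$ of one of its members. Tolerance in trace distance implies this. The case $r=d$ covers all states.

\begin{theorem}\label{thm:main}
For all $m$ and $r\le d$ there is a measurement $\mathcal M_m$ on $m$ copies, depending only on $m,r,d$, with the following property. Let $0<\eps\le1$, and suppose $n$ copies solve a problem about states of rank at most $r$ with tolerance $\eps$. Then the outcome of $\mathcal M_m$ solves the problem provided
\[
 m\ \ge\ C\sqrt{n\cdot rd/\eps^2}.
\]
For error $\delta\le1/3$ it suffices that $m\ge C\sqrt{n\ell(rd+\ell)}/\eps$, where $\ell=\log(1/\delta)$.
\end{theorem}

So if any tolerant tester saves a factor $R$ over tomography, then tomography data already saves a factor $\Omega(\sqrt R)$. We make no claim about the running time of the post-processing.

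The measurement $\mathcal M_m$ is a Poissonized form of the tomography measurement of \cite{PSTW25}, and its outcome has a simple description. Let $Z\in\C^{d\times r}$ satisfy $ZZ^\dagger=\rho$. The \emph{Gaussian experiment} $\sG_m$ reveals
\begin{equation}\label{eq:G}
 ZU+G/\sqrt m,
\end{equation}
where $U$ is a Haar-random $r\times r$ unitary and $G$ has independent standard complex Gaussian entries. The law of \eqref{eq:G} depends only on $\rho$. Up to exponentially small error, $\mathcal M_m$ samples from $\sG_{m/4}$.

To compare experiments, write $\mathsf E\sqsubseteq\mathsf F$ on a set $\cS$ of states if, for each $\delta\in[.01,1/3]$, every problem on $\cS$ that $\mathsf E$ solves with error $\delta$ is also solved by $\mathsf F$ with error $\delta$. Every $n$-copy tester has tolerance of order $1/\sqrt n$, which gives a statement with no tolerance assumption.

\begin{corollary}\label{cor:all}
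On the set of all states of rank at most $r$, for all $n,m\ge1$,
\[
 \sQ_n\sqsubseteq\sG_{Cn\sqrt{rd}}\qquad\text{and}\qquad \sG_m\sqsubseteq\sQ_{Cm}.
\]
Moreover, any $J\ge2$ problems on this set, each solvable with $n$ copies, can all be solved at once with probability $2/3$ from one outcome of $\mathcal M_m$, with $m=O\bigl(n(\sqrt{rd\log J}+\log J)\bigr)$.
\end{corollary}

It also follows that, for Lipschitz quantities, whether one can beat tomography is a question of classical statistics.

\begin{corollary}\label{cor:lip}
Let $f$ be a real function on the states of rank at most $r$ that is $1$-Lipschitz in Bures distance. For $0<\gamma\le1$, let $n(\gamma)$ be the least positive integer $n$ such that $\sQ_n$ distinguishes $f\le a$ from $f\ge a+\gamma$ for each $a$. Define $m(\gamma)$ likewise for $\sG_m$. Then
\[
 c\,n(\gamma)\ \le\ m(\gamma)\ \le\ C\sqrt{n(\gamma/3)\cdot rd}\,/\gamma .
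\]
In particular, along any sequence of such functions, $n(\gamma)=o(rd)$ for every fixed $\gamma$ if and only if $m(\gamma)=o(rd)$ for every fixed $\gamma$.
\end{corollary}

One might hope to do better with another measurement, or with a classical model that is not a measurement at all. Our second theorem rules this out, up to a logarithm.

\begin{theorem}\label{thm:lower}
Let $C\le s\le rd/6$ and $n=\lceil s/\eps^2\rceil$, where $\eps$ is sufficiently small in terms of $r,d,s$. (If $r=1$, it is enough that $\eps\le c$.) Let $\sP$ be a classical experiment on the states of rank at most $r$. Suppose it solves, with error $.01$, every problem that $n$ copies solve with tolerance $\eps$. If $\sP\sqsubseteq\sQ_m$, and in particular if $\sP$ is the outcome of a measurement on $m$ copies, then
\[
 m\ \ge\ \frac{c\sqrt{n\cdot rd/\eps^2}}{\log(e\,rd/s)}.
\]
Also, if $rd\ge 6C$ and $n$ is sufficiently large in terms of $r,d$, then every classical $\sP$ with $\sQ_n\sqsubseteq\sP\sqsubseteq\sQ_m$ has $m\ge c\,n\sqrt{rd}/\log(rd)$.
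\end{theorem}

For $r>1$ we do not claim that Theorem~\ref{thm:main} is optimal at constant $\eps$. Indeed, a better bound is known for $n=1$ and $r=d$; see Section~\ref{sec:prior-q}.

Our last result identifies the feature of a spectrum that is responsible for the gap between quantum and classical experiments.

\begin{definition}
Let $\sigma$ have eigenvalues $\beta_1\ge\dots\ge\beta_d$. Its \emph{ratio index} $h(\sigma)$ is the largest integer $h$ for which at least $h$ ordered pairs $(i,j)$ satisfy $\beta_i>0$ and $\beta_i\ge h\beta_j$.
\end{definition}

For example, $h(\sigma)=\Theta(d)$ when $\beta_j\propto1/j$, and $h(\sigma)=\Theta(d^2)$ when $\beta_j\propto2^{-j}$. If $\sigma$ has rank $r$, then $r(d-r)\le h(\sigma)\le rd$.

For full-rank $\sigma=\mathrm{diag}(\beta)$ and $\kappa\ge2$, let $\cS_\kappa(\sigma)$ be the set of states with $\sigma/\kappa\preceq\rho\preceq\kappa\sigma$. Let $\sH_m$ be the classical experiment that reveals each entry $\rho_{ji}$, $i\le j$, with independent complex Gaussian noise of variance $(\beta_i+\beta_j)/m$. These are the weights that appear in the Bures $\chi^2$-divergence of \cite{BOW19}.

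\begin{theorem}\label{thm:local}
Let $\sigma$ have full rank, let $h=h(\sigma)$, and let $\kappa\ge2$. The following hold on $\cS_\kappa(\sigma)$.
\begin{enumerate}
\item[(a)] For all $n,m\ge1$ we have $\sQ_n\sqsubseteq\sH_{C\kappa n\sqrt h}$ and $\sH_m\sqsubseteq\sQ_{C\kappa m}$.
\item[(b)] If $h\ge C$ and $n$ is sufficiently large in terms of $\sigma$, then every classical experiment $\sP$ with $\sQ_n\sqsubseteq\sP\sqsubseteq\sQ_m$ has $m\ge c\,n\sqrt h/\log h$.
\end{enumerate}
\end{theorem}

Thus, for fixed $\kappa$, testing near $\sigma$ is classical up to constant factors exactly when $h(\sigma)$ is bounded. Along the way we show that a \emph{quantum} Gaussian model loses only a factor $O(\kappa)$ in each direction on $\cS_\kappa(\sigma)$, for every full-rank $\sigma$ and every $n$ (Theorem~\ref{thm:qlan}).

\subsection{Outline of the paper}

Section~\ref{sec:prior} discusses earlier work, and Section~\ref{sec:prelim} gives background. Section~\ref{sec:transfer} develops a way to move an estimator from one experiment to another without increasing its variance. Its main outcome is a square-root law, Theorem~\ref{thm:sqrt}. A coherent state with thermal noise $\nu\ll1$ can be prepared from a classical observation with noise $\nu$, but every \emph{test} on that state can be imitated from an observation with the much larger noise $\sqrt\nu$. Section~\ref{sec:tomog} deduces Theorem~\ref{thm:main} and its corollaries, using tolerance to pay for the thermal noise. Section~\ref{sec:local} proves Theorem~\ref{thm:local}(a). Section~\ref{sec:lower} proves the lower bounds.

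\section{Prior work on quantum and classical universal testing}\label{sec:prior}

\subsection{Prior quantum work}\label{sec:prior-q}

\subsubsection{Tomography and testing}

Sample-efficient mixed-state tomography was developed in \cite{HHJ+17,OW16}. Pelecanos, Spilecki, Tang and Wright \cite{PSTW25} obtained the bound $O(rd/\eps^2)$ in Bures distance by applying the random purification channel of \cite{TWZ25} and then a pure-state algorithm. For testing, mixedness and certification have copy complexity $\Theta(d/\eps^2)$ \cite{OW15,BOW19}. Spectrum and entropy estimation, on the other hand, are nearly as costly as tomography \cite{FOW26,Wan26}.

Wadhwa and Chen \cite{WC26} build tests from tomography outcomes. They measure batches of $t$ copies and evaluate a quadratic statistic, which certifies a state with $\widetilde O(\max\{d^2/(\sqrt t\eps^2),d/\eps^2\})$ copies. Their analysis concerns certification and purity, and for those problems it can beat our general bound.

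\subsubsection{Classical shadows}

The results closest to Theorem~\ref{thm:main} concern classical shadows \cite{HKP20} of single-copy observables, which correspond to $n=1$. At constant accuracy, Grier, Pashayan and Schaeffer \cite{GPS24} showed that $O(\sqrt d)$ copies of a pure state suffice. They proved a nearly matching lower bound by a reduction from hidden matching. Pelecanos, Spilecki and Wright \cite{PSW25} obtained $O(\min\{\sqrt{rd},d^{2/3}\})$ for rank $r$.

For an arbitrary test on $n$ copies we know of two generic approaches. Taking shadows of $\rho^{\otimes n}$ costs a number of copies exponential in $n$. Running the test on a learned estimate of $\rho$ costs $O(rd/\eps^2)$, or $O(n\cdot rd)$ without tolerance. Our results replace the last two bounds by $O(\sqrt{n\cdot rd/\eps^2})$ and $O(n\sqrt{rd})$.

The same square root appears in one-way communication. A two-outcome measurement on one copy of a pure state can be simulated with about $\sqrt d$ bits \cite{Raz99,GS19}, and this many are necessary \cite{GKK+08}. Section~\ref{sec:lower} adapts the Fourier argument of Gavinsky, Kempe, Kerenidis, Raz and de~Wolf \cite{GKK+08} to a long list of matchings.

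\subsubsection{The asymptotic regime}

Quantum local asymptotic normality \cite{KG09,BGN18} approximates $\rho^{\otimes n}$ by a quantum Gaussian state as $n\to\infty$, for $\rho$ in a shrinking neighborhood of a known state. See \cite{KLY26} for applications to testing. That approximation applies to all decision problems, but it does not describe sample sizes below the cost of tomography. Theorem~\ref{thm:qlan} uses the same kind of Gaussian state. It is restricted to testing and loses constant factors, and in exchange it holds for every $n$ and $d$ on a neighborhood of fixed size.

\subsection{Prior classical work}

Sampling from a smooth density is asymptotically equivalent to observing its square root in Gaussian noise \cite{Nus96}, and \eqref{eq:G} is a matrix form of that model. Teh and Polyanskiy \cite{TP23} compare mixtures under the scalar Poisson and Gaussian channels.

The method of Section~\ref{sec:transfer} has classical roots. Exponential second-moment identities underlie the Ingster--Suslina method \cite{IS03}, of which O'Donnell and Wadhwa \cite{OW25} gave a quantum version. Describing unbiased estimators through a positive kernel goes back to Parzen \cite{Par59}. The geometric mean in Theorem~\ref{thm:sqrt} is that of the inner product $\tr(\sigma^{1/2}X^\dagger\sigma^{1/2}Y)$, whose good behavior under tensor products was used by Cao and Lu \cite{CL19}.

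\section{Preliminaries}\label{sec:prelim}

\subsection{Distances, tests and observables}

The fidelity is $\mathrm F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$, and the Bures distance is $\DB=\sqrt{2(1-\mathrm F)}$. It bounds the trace distance $\Dtr$ from above. Since fidelity is multiplicative,
\begin{equation}\label{eq:tensor}
 \Dtr(\rho^{\otimes n},\sigma^{\otimes n})\le\sqrt n\,\DB(\rho,\sigma).
\end{equation}
We identify $\C^d\otimes\C^r$ with $\C^{d\times r}$ and write $|\cdot|$ for the Euclidean norm. A unit vector $Z$ is then a purification of $ZZ^\dagger$. Uhlmann's theorem gives $\DB(ZZ^\dagger,Z'Z'^\dagger)\le|Z-Z'|$.

\begin{theorem}[Random purification \cite{TWZ25}; see also \cite{PSTW25}]\label{thm:purify}
For all $k$ and $r\le d$ there is a channel that maps $\rho^{\otimes k}$ to $\E_U\kb{ZU}{ZU}^{\otimes k}$ for every state $\rho=ZZ^\dagger$ with $Z\in\C^{d\times r}$. Here $U$ is Haar-random in $\mathrm U(r)$.
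\end{theorem}

If an experiment produces the state $\varrho_\theta$, we write $\E_\theta[X]=\tr(\varrho_\theta X)$. For an observable $T$ we write $\Var_\theta[T]=\E_\theta[T^2]-\E_\theta[T]^2$. The map $X\mapsto\E_\theta[X^\dagger X]^{1/2}$ is a seminorm. A \emph{test} is an observable $0\preceq T\preceq I$, and it outputs $1$ with probability $\E_\theta[T]$.

\begin{fact}\label{fact:round}
Let $b\in\{0,1\}$. If a test $T$ outputs $b$ with probability at least $1-\delta$, then $\E_\theta[(T-b)^2]\le\delta$. Conversely, if an observable $T$ has $\E_\theta[(T-b)^2]\le\delta$, then measuring it and thresholding at $1/2$ gives $b$ with probability at least $1-4\delta$.
\end{fact}

The first part holds because $(T-b)^2\preceq|T-b|$, and the second is Markov's inequality. We use majority votes to reduce the error of testers on copies, and we use the Chernoff bounds
\begin{equation}\label{eq:poi}
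 \Pr[\Poi(\lambda)<\lambda/4]\le e^{-\lambda/4},\qquad \Pr[\Poi(\lambda)>4\lambda]\le e^{-2\lambda}.
\end{equation}
Logarithms are natural, and $\CN(0,v)$ is the circular complex Gaussian with $\E|w|^2=v$.

\subsection{Bosonic modes}

The following facts are standard; see \cite{Hol19}. The Fock space of $N$ modes is $\bigoplus_{k\ge0}\mathrm{Sym}^k(\C^N)$, and $k$ is called the particle number. The \emph{coherent state} with amplitude $z\in\C^N$ is
\[
 \ket{\mathrm{coh}(z)}=e^{-|z|^2/2}\bigoplus_k z^{\otimes k}/\sqrt{k!}.
\]
Its particle number is $\Poi(|z|^2)$. For real $z,z'$, the inner product of the two coherent states is $e^{-|z-z'|^2/2}$. The \emph{heterodyne measurement}, applied to $\ket{\mathrm{coh}(z)}$, returns $z$ plus independent $\CN(0,1)$ noise in each coordinate.

The \emph{Weyl operators} $D(a)$, $a\in\C^N$, are unitaries that act irreducibly and satisfy
\begin{equation}\label{eq:weyl}
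 D(a)D(b)=e^{\ii\Imag\sum_e a_e\bar b_e}D(a+b),\qquad
 \bra{\mathrm{coh}(z)}D(a)\ket{\mathrm{coh}(z)}=e^{-|a|^2/2+2\ii\Imag\sum_e a_e\bar z_e}.
\end{equation}
For $\nu\in[0,\infty)^N$, the \emph{thermal state} $\Phi_\nu(z)$ is the mixture of the states $\ket{\mathrm{coh}(z+w)}$ with independent $w_e\sim\CN(0,\nu_e)$. It equals $D(z)\Phi_\nu(0)D(z)^\dagger$. The state $\Phi_\nu(0)$ is diagonal in the occupation basis, with independent geometric occupations of means $\nu_e$. Coupling these geometric variables monotonically shows that
\begin{equation}\label{eq:heat}
 \Dtr(\Phi_\nu(z),\Phi_{\nu'}(z))\le\sum_e|\nu_e-\nu'_e|.
\end{equation}
Finally, thermal states maximize entropy for a given mean particle number. So a state of $N$ modes with mean particle number at most $E$ has von Neumann entropy at most
\begin{equation}\label{eq:entropy}
 E\log(1+N/E)+N\log(1+E/N)\ \le\ E\log\bigl(e(1+N/E)\bigr).
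\end{equation}

\section{Transferring estimators}\label{sec:transfer}

\subsection{Exponential systems}

\begin{definition}
An \emph{exponential system} for an experiment with parameter $\theta$ consists of a finite-dimensional real vector space $V$ and operators $W(a)$, $a\in V$, that do not depend on $\theta$. They must satisfy $W(0)=I$, $W(a)^\dagger=W(-a)$, and
\begin{equation}\label{eq:system}
 \E_\theta[W(a)^\dagger W(b)]=\exp\bigl(\ii\mu_\theta(b-a)+K_\theta(a,b)\bigr).
\end{equation}
Here $\mu_\theta:V\to\R$ is linear, and $K_\theta$ is a positive semidefinite Hermitian form on the complexification $V_\C$. A \emph{trigonometric observable} is a finite sum $T=\sum_a c(a)W(a)$ with $c(-a)=\overline{c(a)}$.
\end{definition}

\begin{example}[Poissonized copies]\label{ex:poi}
Let the data be $\Poi(n)$ copies of $\rho$, that is, the state $\bigoplus_k e^{-n}\frac{n^k}{k!}\rho^{\otimes k}$. Let $V$ be the space of Hermitian $d\times d$ matrices, and put $W(A)=\bigoplus_k(I+\ii A/n)^{\otimes k}$. The left side of \eqref{eq:system} equals $\exp\bigl(n\tr(\rho(I-\ii A/n)(I+\ii B/n))-n\bigr)$. Hence
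\[
 \mu_\rho(A)=\tr(\rho A),\qquad K_\rho(A,B)=\tr(\rho A^\dagger B)/n.
\]
A trigonometric observable is measured by reading $k$ and then measuring its $k$th block.
\end{example}

In the next two examples, $V=\C^N$ is regarded as a real space and $\mu_z(a)=2\Imag\sum_ea_e\bar z_e$. On $V_\C\cong\C^{2N}$ we use the coordinates that extend $a_{e,+}=a_e$ and $a_{e,-}=\bar a_e$.

\begin{example}[Thermal states]\label{ex:thermal}
For the data $\Phi_\nu(z)$, put $W(a)=\exp\bigl(\sum_e(\nu_e+\frac12)|a_e|^2\bigr)D(a)$. Averaging \eqref{eq:weyl} over $w$ gives $\E_z[W(a)]=e^{\ii\mu_z(a)}$. The product rule in \eqref{eq:weyl} then gives \eqref{eq:system} with
\[
 K(a,b)=\sum_e\bigl((\nu_e+1)\,\bar a_eb_e+\nu_e\,a_e\bar b_e\bigr).
\]
So $K$ is diagonal, with weights $\omega_{e,+}=\nu_e+1$ and $\omega_{e,-}=\nu_e$.
\end{example}

\begin{example}[Classical Gaussians]\label{ex:classical}
Let the data be $x=z+w$ with independent $w_e\sim\CN(0,v_e)$. The functions $W(a)=\exp\bigl(\sum_ev_e|a_e|^2+2\ii\Imag\sum_ea_e\bar x_e\bigr)$ form an exponential system. Again $K$ is diagonal, now with weight $v_e$ on both $(e,+)$ and $(e,-)$.
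\end{example}

\begin{proposition}\label{prop:var}
Let $T=\sum_ac(a)W(a)$ be trigonometric, and set $t_k=\sum_ac(a)e^{\ii\mu_\theta(a)}a^{\otimes k}\in V_\C^{\otimes k}$. Then
\[
 \E_\theta[T]=t_0,\qquad \Var_\theta[T]=\sum_{k\ge1}\frac1{k!}K_\theta^{\otimes k}(t_k,t_k).
\]
\end{proposition}

\begin{proof}
Taking $a=0$ in \eqref{eq:system} gives the mean. For the second moment, sum \eqref{eq:system} against $\overline{c(a)}c(b)$ and expand $e^{K_\theta(a,b)}$ as a power series. The term $k=0$ is $t_0^2$.
\end{proof}

\begin{lemma}\label{lem:transfer}
Consider two experiments with the same parameter, with exponential systems $(V,W,\mu,K)$ and $(V',W',\mu',K')$. Let $\gamma\le1$, and let $\Gamma:V\to V'$ be linear, with
\[
 \mu'_\theta\circ\Gamma=\mu_\theta,\qquad K'_\theta(\Gamma\xi,\Gamma\xi)\le\gamma K_\theta(\xi,\xi)\quad\text{for all $\theta$ and all }\xi\in V_\C.
\]
If $T=\sum_ac(a)W(a)$ is trigonometric, then $T'=\sum_ac(a)W'(\Gamma a)$ satisfies $\E_\theta[T']=\E_\theta[T]$ and $\Var_\theta[T']\le\gamma\Var_\theta[T]$ for all $\theta$.
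\end{lemma}

\begin{proof}
The tensors of $T'$ are $\Gamma^{\otimes k}t_k$. Tensor powers preserve the order of positive semidefinite forms. So the $k$th term in the variance of $T'$ is at most $\gamma^k$ times the $k$th term for $T$.
\end{proof}

To apply this to arbitrary tests, we need to approximate them uniformly in the parameter.

\begin{lemma}\label{lem:dense}
Let $\eta>0$. In each of the following cases there is a trigonometric observable $\widetilde T$ with $\E_\theta[(T-\widetilde T)^2]\le\eta$ for all $\theta$.
\begin{enumerate}
\item[(i)] $T$ is a test in Example~\ref{ex:thermal}, and $z$ ranges over a bounded set.
\item[(ii)] $T=\bigoplus_kT_k$ is a test in Example~\ref{ex:poi}, each $T_k$ is invariant under permuting the copies, and $\rho$ ranges over all states.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The span of the Weyl operators is a unital $*$-algebra that acts irreducibly. By the bicommutant and Kaplansky density theorems, $T$ is a strong limit of self-adjoint elements $T_\alpha$ of this span with norm at most $1$. These are trigonometric observables. We have $\tr(\Phi(T-T_\alpha)^2)\to0$ for each state $\Phi$. The norm bound makes this convergence uniform on sets that are compact in trace norm. The claim follows because $z\mapsto\Phi_\nu(z)$ is continuous in trace norm.

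(ii) Consider the Hilbert space of sequences $X=(X_k)$ of permutation-invariant operators, with $\|X\|^2=\sum_k\frac{n^k}{k!}\tr(X_k^\dagger X_k)$. It contains $T$ and every $W(A)$. Since $\rho^{\otimes k}\preceq I$, we have $\E_\rho[X^\dagger X]\le\|X\|^2$ for all $\rho$.

Suppose $X$ is orthogonal to every $W(A)$. The function $M\mapsto\sum_k\frac{n^k}{k!}\tr(X_k^\dagger M^{\otimes k})$ is entire on $\C^{d\times d}$, by Cauchy--Schwarz. It vanishes at $I+\ii A/n$ for all Hermitian $A$, so it vanishes identically, and so does each homogeneous part. The operators $M^{\otimes k}$ span the permutation-invariant operators, so $X=0$. Thus the $W(A)$ span a dense subspace. Approximate $T$ in this subspace and take the self-adjoint part, which does not increase the error.
\end{proof}

\subsection{A square-root law}

Lemma~\ref{lem:transfer} passes from Example~\ref{ex:thermal} to Example~\ref{ex:classical} only when $v_e\le\nu_e$. In that case one could simply prepare the thermal state from the classical data. Self-adjointness allows much more noise.

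\begin{theorem}\label{thm:sqrt}
Let $\mathcal Z_0,\mathcal Z_1\subset\C^N$ be bounded. Suppose a test on $\Phi_\nu(z)$ distinguishes $z\in\mathcal Z_0$ from $z\in\mathcal Z_1$ with error $\delta>0$. Then a test on the classical data $z+w$, with independent $w_e\sim\CN(0,v_e)$, does so with error $5\delta$, provided
\[
 v_e\le\sqrt{\nu_e(\nu_e+1)}\qquad\text{for all }e.
\]
\end{theorem}

\begin{proof}
By Fact~\ref{fact:round} and Lemma~\ref{lem:dense}(i), there is a trigonometric observable $T=\sum_ac(a)W(a)$ with $\E_z[(T-b)^2]\le1.25\delta$ whenever $z\in\mathcal Z_b$.

The entries of its tensor $t_k$ are indexed by words $u\in([N]\times\{+,-\})^k$:
\[
 t_k(u)=\sum_ac(a)e^{\ii\mu_z(a)}\,a_{u_1}\cdots a_{u_k}.
\]
Let $u^*$ be $u$ with every sign reversed. Conjugating and substituting $a\mapsto-a$ gives $\overline{t_k(u)}=(-1)^kt_k(u^*)$. In particular $|t_k(u)|=|t_k(u^*)|$.

Write $\omega(u)=\omega_{u_1}\cdots\omega_{u_k}$, and let $v(u)$ be the corresponding product of the $v_e$. The hypothesis gives $v(u)\le\sqrt{\omega(u)\omega(u^*)}$. By Proposition~\ref{prop:var} and the AM--GM inequality,
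\[
 \Var_z[T]=\sum_{k\ge1}\frac1{k!}\sum_u\frac{\omega(u)+\omega(u^*)}2\,|t_k(u)|^2\ \ge\ \sum_{k\ge1}\frac1{k!}\sum_uv(u)\,|t_k(u)|^2.
\]
The right side is the variance of the real function $T'$ that has the same coefficients $c(a)$ in Example~\ref{ex:classical}. The means of $T$ and $T'$ agree. Hence $\E_z[(T'-b)^2]\le1.25\delta$ on $\mathcal Z_b$, and Fact~\ref{fact:round} completes the proof.
\end{proof}

\section{The tomography measurement}\label{sec:tomog}

\subsection{From copies to Gaussian data}

The measurement $\mathcal M_m$ draws $k\sim\Poi(m/4)$ and outputs $0$ if $k>m$. Otherwise it applies Theorem~\ref{thm:purify} to $k$ copies and regards the result as a $k$-particle state of $N=rd$ modes. It then performs the heterodyne measurement and divides the outcome by $\sqrt{m/4}$.

\begin{proposition}\label{prop:measure}
For every $\rho$ of rank at most $r$, the outcome of $\mathcal M_m$ is within total variation distance $e^{-m/2}$ of $\sG_{m/4}$.
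\end{proposition}

\begin{proof}
Put $\lambda=m/4$. Without the cutoff $k\le m$, the state to be measured would be
\[
 \bigoplus_ke^{-\lambda}\frac{\lambda^k}{k!}\,\E_U\kb{ZU}{ZU}^{\otimes k}.
\]
This is the mixture over $U$ of the coherent states with amplitude $\sqrt\lambda ZU$. Indeed, Haar measure is invariant under $U\mapsto e^{\ii\phi}U$, and this removes all terms between different particle numbers. The rescaled heterodyne outcome is therefore $ZU+G/\sqrt\lambda$. By \eqref{eq:poi}, the cutoff matters with probability at most $e^{-m/2}$.
\end{proof}

\subsection{From a tolerant tester to a Gaussian test}

\begin{theorem}\label{thm:gauss}
Suppose $n$ copies solve a problem about states of rank at most $r$ with tolerance $\eps\le1$. Let $\delta\le1/3$ and $\ell=\log(1/\delta)$. Then $\sG_m$ solves the problem with error $\delta$ whenever $m\ge C\sqrt{n\ell(rd+\ell)}/\eps$.
\end{theorem}

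\begin{proof}
Let $N=rd$, $\delta'=\delta/15$ and $\ell'=\log(1/\delta')$. By majority vote, there is a tester with tolerance $\eps$ and error $\delta'$ that uses $n_1=O(n\ell)$ copies. We may assume $n_1\ge\ell'$.

Define a test on the Fock space over $\C^d\otimes\C^r$ as follows. Measure the particle number. If it is less than $n_1$, output $0$. Otherwise run the tester on the $\C^d$ factors of the first $n_1$ particles. On a coherent state with amplitude $z'\ne0$, the tester receives copies of $z'z'^\dagger/|z'|^2$, which has rank at most $r$.

Set
\[
 \lambda=16n_1,\qquad \nu_e=\nu=\frac{\eps^2\lambda}{8(N+\ell')}\quad\text{for all }e.
\]
Apply the test to $\Phi_\nu(z)$, where $z=\sqrt\lambda Z$ and $ZZ^\dagger\in\cC_b$. This state is a mixture of coherent states with amplitudes $z'=z+w$. Since $\E e^{|w|^2/(2\nu)}=2^N$, Markov's inequality shows that
\[
 |w|^2\le2\nu(N+\ell')=\eps^2\lambda/4
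\]
except with probability $\delta'$. Assume this bound holds. Then
\[
 \Bigl|\frac{z'}{|z'|}-Z\Bigr|\le\frac{2|w|}{|z|}\le\eps,\qquad |z'|^2\ge\lambda/4=4n_1.
\]
By the second inequality and \eqref{eq:poi}, there are at least $n_1$ particles except with probability $e^{-n_1}\le\delta'$. By the first, the state given to the tester is within Bures distance $\eps$ of $ZZ^\dagger$, so the tester outputs $b$ except with probability $\delta'$. In total, the test has error at most $3\delta'$ on $\Phi_\nu(z)$.

Apply Theorem~\ref{thm:sqrt} with $\mathcal Z_b=\{\sqrt\lambda Z:ZZ^\dagger\in\cC_b\}$. For any noise variance $v\le\sqrt\nu$, it gives a classical test with error $15\delta'=\delta$ that works for every square root $Z$. Multiplying \eqref{eq:G} by $\sqrt\lambda$ gives such data with $v=\lambda/m$. So it suffices that
\[
 m\ \ge\ \lambda/\sqrt\nu\ =\ \sqrt{8\lambda(N+\ell')}\,/\eps. \qedhere
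\]
\end{proof}

\subsection{Consequences for testing}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Combine Theorem~\ref{thm:gauss} at error $\delta/2$ with Proposition~\ref{prop:measure}. The assumption on $m$ implies $m\ge C\ell$, so $e^{-m/2}\le\delta/2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:all}]
Let $\eps=1/(10\sqrt{\lceil n\rceil})$. By \eqref{eq:tensor}, a test for $\sQ_n$ with error $1/3$ has error below $.44$ on the $\eps$-neighborhoods of the two classes. So $O(n)$ copies solve the problem with tolerance $\eps$. Theorem~\ref{thm:gauss} with $\delta=.01$ gives the first relation. Theorem~\ref{thm:main} with $\delta=1/(3J)$ and a union bound give the claim about $J$ problems.

For the second relation, run $\mathcal M_{\lceil8m\rceil}$ and add Gaussian noise to the outcome. This simulates $\sG_m$ to within $e^{-4}<.02$ in total variation. A majority vote over a constant number of runs reduces the error from $1/3+.02$ to $.01$.
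\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lip}]
The first inequality follows from $\sG_m\sqsubseteq\sQ_{Cm}$. For the second, a tester for $f\le a+\gamma/3$ versus $f\ge a+2\gamma/3$ solves $f\le a$ versus $f\ge a+\gamma$ with tolerance $\gamma/3$. Now apply Theorem~\ref{thm:gauss}.
\end{proof}

\section{Testing near a fixed state}\label{sec:local}

\subsection{A thermal experiment}

Fix $\sigma=\mathrm{diag}(\beta)$ with $\beta_1\ge\dots\ge\beta_d>0$. The experiment $\sT_n$ has one mode for each pair $e=(i,j)$ with $i\le j$. It produces the state $\Phi_\nu(z)$, where
\[
 z_e=\sqrt{n/\beta_i}\;\rho_{ji},\qquad \nu_e=\beta_j/\beta_i\le1.
\]

\begin{theorem}\label{thm:qlan}
Let $\sigma$ have full rank. On $\cS_\kappa(\sigma)$, for all $n\ge1$, we have $\sQ_n\sqsubseteq\sT_{C\kappa n}$ and $\sT_n\sqsubseteq\sQ_{C\kappa n}$. In the first relation the error of the new test can be taken to be $5\cdot10^{-4}$.
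\end{theorem}

\begin{proof}
We first compare the form $K$ of $\sT_n$, from Example~\ref{ex:thermal}, with the form in Example~\ref{ex:poi}. Put $\alpha_i=\sqrt{n/\beta_i}$. Define a real-linear map $\Gamma:a\mapsto A$ into the Hermitian matrices by
\[
 A_{ji}=-\ii\alpha_ia_{ij},\quad A_{ij}=\ii\alpha_i\bar a_{ij}\quad(i<j),\qquad A_{ii}=-\ii\alpha_i(a_{ii}-\bar a_{ii}).
\]
Then $\tr(\rho\,\Gamma a)=2\Imag\sum_ea_e\bar z_e$, so the two mean functionals agree.

For $\xi\in V_\C$, let $K^\circ(\xi)=\tr(\sigma(\Gamma\xi)^\dagger\Gamma\xi)/n$. Using $\tr(\sigma A^\dagger A)=\sum_{k,l}\beta_l|A_{kl}|^2$, we get
\begin{align*}
 K^\circ(\xi)&=\sum_{i<j}\bigl(|\xi_{ij,+}|^2+\nu_{ij}|\xi_{ij,-}|^2\bigr)+\sum_i|\xi_{ii,+}-\xi_{ii,-}|^2,\\
 K(\xi,\xi)&=\sum_{i<j}\bigl((1+\nu_{ij})|\xi_{ij,+}|^2+\nu_{ij}|\xi_{ij,-}|^2\bigr)+\sum_i\bigl(2|\xi_{ii,+}|^2+|\xi_{ii,-}|^2\bigr).
\end{align*}
Hence $K^\circ\le2K$ on $V_\C$. Let $V_0\subset V$ be the subspace on which every $a_{ii}$ is imaginary. The map $\Gamma$ is a bijection from $V_0$ onto the Hermitian matrices. On the complexification of $V_0$ we have $\xi_{ii,-}=-\xi_{ii,+}$, so $K\le2K^\circ$ there.

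For $\rho\in\cS_\kappa(\sigma)$, the quantity $\tr(\rho A^\dagger A)$ is within a factor $\kappa$ of $\tr(\sigma A^\dagger A)$. Lemma~\ref{lem:transfer} therefore applies in two ways:
\begin{itemize}
\item from $\Poi(\lambda)$ copies to $\sT_n$, using $(\Gamma|_{V_0})^{-1}$, with $\gamma=2\kappa\lambda/n$;
\item from $\sT_n$ to $\Poi(\lambda)$ copies, using $\Gamma$, with $\gamma=2\kappa n/\lambda$.
\end{itemize}
In each case we require $\gamma\le1$.

Suppose $\sQ_n$ solves a problem with error $1/3$, and let $\eta=10^{-4}$. By majority vote and \eqref{eq:poi}, $\Poi(\lambda)$ copies solve it with error $\eta$, for some $\lambda=O(n)$. We may average the test over permutations of the copies. Fact~\ref{fact:round} and Lemma~\ref{lem:dense}(ii) give a trigonometric $T$ with $\E_\rho[(T-b)^2]\le1.25\eta$ on $\cC_b$. The first transfer preserves this bound in $\sT_{n'}$ for any $n'\ge2\kappa\lambda$. Thresholding gives error $5\eta$.

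Conversely, suppose $\sT_n$ solves a problem with error $1/3$. A test has variance at most $1/4$. So Lemma~\ref{lem:dense}(i) gives a trigonometric observable with variance at most $.3$, whose mean is at most $.35$ on $\cC_0$ and at least $.65$ on $\cC_1$. Apply the second transfer with $\lambda=2\cdot10^4\kappa n$. The means are unchanged, and the variance is now at most $3\cdot10^{-5}$. By Chebyshev's inequality, thresholding at $1/2$ has error below $.002$. By \eqref{eq:poi}, the test can be run on $\lceil4\lambda\rceil$ copies with total error below $.01$.
\end{proof}

\subsection{Consequences for testing}

\begin{proof}[Proof of Theorem~\ref{thm:local}(a)]
Apply the heterodyne measurement to $\sT_m$ and multiply coordinate $(i,j)$ by $\sqrt{\beta_i/m}$. The result is $\rho_{ji}$ with noise of variance $(1+\nu_{ij})\beta_i/m=(\beta_i+\beta_j)/m$. Thus $\sH_m\sqsubseteq\sT_m\sqsubseteq\sQ_{C\kappa m}$.

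Now suppose $\sQ_n$ solves a problem, and let $\eta=10^{-4}$. By Theorem~\ref{thm:qlan}, $\sT_{n'}$ solves it with error $5\eta$ for some $n'=O(\kappa n)$. By the maximality of $h$, at most $h$ modes have $\nu_e\le1/(h+1)$. Set
\[
 \nu'_e=\max\{\nu_e,\ \eta/(h+1)\}.
\]
Then $\sum_e(\nu'_e-\nu_e)\le\eta$. By \eqref{eq:heat}, the same test has error at most $6\eta$ on $\Phi_{\nu'}(z)$.

Theorem~\ref{thm:sqrt} now gives a classical test with error $30\eta<.01$, provided each $z_e$ is observed with noise of variance at most $\sqrt{\eta/(h+1)}$. After rescaling, $\sH_m$ reveals $z_e$ with variance $n'(1+\nu_e)/m\le2n'/m$. So $m=2n'\sqrt{(h+1)/\eta}=O(\kappa n\sqrt h)$ suffices.
\end{proof}

\section{Lower bounds for classical experiments}\label{sec:lower}

All of our lower bounds follow from one statement.

\begin{theorem}\label{thm:general}
There are universal constants $C_1,c>0$ for which the following holds. Let $\sigma$ be any state, let $h=h(\sigma)$, and let $C_1\le s\le h$. There is an $\eps_0=\eps_0(\sigma,s)>0$, universal when $\sigma$ is pure, such that for each $0<\eps\le\eps_0$ there is a finite set $\cF_\eps$ of states unitarily equivalent to $\sigma$. These sets shrink to $\sigma$ as $\eps\to0$. On each $\cF_\eps$ there is a collection of problems with two properties.
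\begin{enumerate}
\item[(i)] Each problem is solved by $\lceil s/\eps^2\rceil$ copies with error $.01$, even if its classes are enlarged to include all states within Bures distance $\eps$.
\item[(ii)] If a classical experiment $\sP$ solves each problem with error $.01$, and $\sP\sqsubseteq\sQ_m$ on $\cF_\eps$, then
\[
 m\ge\frac{c\sqrt{sh}}{\eps^2\log(eh/s)}.
\]
\end{enumerate}
\end{theorem}

We will show that a classical experiment that solves these problems must also identify each member of some very large subset of $\cF_\eps$. Copies of the states cannot do that unless $m$ is large.

\subsection{The hard instances}

We take $C_1\ge10^5$, and we fix the parameters
\[
 s_0=s/C_1,\qquad p=\lfloor h/60\rfloor,\qquad J=\lceil1000e^{s_0}\rceil,\qquad k=\sqrt{s_0h}.
\]
Thus $1\le s_0\le h/10^5$, $p\ge h/70$ and $300\le k\le h$.

Assume $\sigma=\mathrm{diag}(\beta)$. Choose $h$ pairs $e=(i,j)$ with $\beta_i>0$ and $\beta_i\ge h\beta_j$, and index them by $[h]$. For $x\in\{\pm1\}^h$ and $0<\tau\le1$, define
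\[
 A_e=\frac{\kb ij}{\sqrt{\beta_i-\beta_j}},\qquad R_x=\frac1{\sqrt h}\sum_ex_e(A_e^\dagger-A_e),\qquad \rho_x=e^{\tau R_x}\sigma e^{-\tau R_x}.
\]
The set $\cF_\eps$ consists of the states $\rho_x$, with $\tau$ a constant multiple of $\eps$ to be fixed below.

A \emph{signed matching} $(M,y)$ consists of $p$ disjoint edges $\{a,b\}\subset[h]$ with signs $y_{ab}$. Its \emph{score} at $x$ is
\[
 q(x)=\frac1p\sum_{\{a,b\}\in M}y_{ab}x_ax_b.
\]
There is one problem for each list $\Lambda$ of $J$ signed matchings. Writing $q_1,\dots,q_J$ for their scores, its classes are
\[
 \cC_1^\Lambda=\{\rho_x:q_t(x)=1\text{ for some }t\},\qquad \cC_0^\Lambda=\{\rho_x:q_t(x)\le1/2\text{ for all }t\}.
\]

\subsection{A tester for the hard instances}

\begin{lemma}\label{lem:one}
There is a universal $C_0\ge1$ such that the following holds for all sufficiently small $\tau$, and for all $\tau\le1$ if $\sigma$ is pure. For each signed matching, a projective measurement on $n_0=\lceil C_0/\tau^2\rceil$ copies of $\rho_x$ distinguishes $q(x)=1$ from $q(x)\le1/2$ with error $.1$.
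\end{lemma}

\begin{proof}
In this proof the constants in $O(\tau^2)$ and $O(\tau^3)$ may depend on $\sigma$. All the matrices are real, and
\[
 \zeta_e:=\tr(\rho_xA_e)=\tr(\rho_xA_e^\dagger)=\tau x_e/\sqrt h+O(\tau^2).
\]
The $2h$ operators $A_e,A_e^\dagger$ are multiples of distinct matrix units. So they are orthogonal for the form $\tr(\sigma X^\dagger Y)$. Their squared norms are
\[
 \tr(\sigma A_e^\dagger A_e)=\frac{\beta_j}{\beta_i-\beta_j}\le\frac1{h-1},\qquad \tr(\sigma A_eA_e^\dagger)=\frac{\beta_i}{\beta_i-\beta_j}\le2.
\]
Consider the two-copy observable
\[
 X=\frac14\sum_{\{a,b\}\in M}y_{ab}\bigl(A_a^\dagger\otimes A_b+A_a\otimes A_b^\dagger+A_b^\dagger\otimes A_a+A_b\otimes A_a^\dagger\bigr),
\]
which is symmetric under exchanging the copies. Its mean on $\rho_x^{\otimes2}$ is $\tau^2(p/h)q(x)+O(\tau^3)$. For small $\tau$, the means in the two cases are therefore separated by at least $\tau^2/200$. Averaging out one copy gives
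\[
 X_1=\tr_2\bigl(X(I\otimes\rho_x)\bigr)=\frac14\sum_{\{a,b\}\in M}y_{ab}\bigl(\zeta_b(A_a+A_a^\dagger)+\zeta_a(A_b+A_b^\dagger)\bigr).
\]
By orthogonality,
\[
 \tr(\sigma^{\otimes2}X^2)\le\frac{p}{2(h-1)},\qquad \tr(\sigma X_1^2)\le\frac{3p}{8h}\tau^2+O(\tau^3).
\]
Since $\rho_x\to\sigma$, for small $\tau$ we have $\tr(\rho_x^{\otimes2}X^2)\le1$ and $\tr(\rho_xX_1^2)\le\tau^2$.

As in \cite{BOW19}, we average $X$ over all pairs of copies. Disjoint pairs have covariance $0$, and pairs that share one copy have covariance at most $\tr(\rho_xX_1^2)$. So the average has variance at most
\[
 \frac{1+2(n_0-2)\tau^2}{\binom{n_0}2}\le\frac{8\tau^4}{C_0}.
\]
For large $C_0$, Chebyshev's inequality shows that thresholding this observable has error at most $.1$.

If $\sigma=\kb11$, then $h=d-1$ and the pairs are $(1,j)$ with $j\ne1$. Label these basis vectors by the corresponding pairs. Then $\rho_x$ is the pure state
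\begin{equation}\label{eq:pure}
 \cos\tau\,\ket1+\frac{\sin\tau}{\sqrt h}\sum_ex_e\ket e.
\end{equation}
The one-copy observable $\sum_{\{a,b\}\in M}y_{ab}(\kb ab+\kb ba)$ has mean $(2p/h)q(x)\sin^2\tau$ and second moment at most $\tau^2$. Thresholding its average over the $n_0$ copies works for every $\tau\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}(i)]
Fix $\tau=20\sqrt{C_0}\,\eps$, so that $\sqrt{n_0}\,\eps\le.1$. By \eqref{eq:tensor}, the test in Lemma~\ref{lem:one} has error at most $.2$ on all states within distance $\eps$ of $\rho_x$. A majority vote over $O(s_0)$ repetitions reduces this error to $\delta_0=10^{-5}/J$. This uses $O(s_0/\eps^2)$ copies, which is at most $s/\eps^2$ once $C_1$ is large enough. Let $\Pi_t$ be the resulting accepting projector for the $t$th matching. All the $\Pi_t$ act on the same copies.

We combine them as in the quantum OR test of Harrow, Lin and Montanaro \cite{HLM17}. Let $\Pi_<$ be the spectral projector of $\sum_t\Pi_t$ for eigenvalues below $1/400$. Output $0$ on $\Pi_<$ and $1$ otherwise.

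Near $\cC_0^\Lambda$, Markov's inequality bounds the error by $400J\delta_0=.004$. Near $\cC_1^\Lambda$, the joint state $\varrho$ has $\tr(\varrho(I-\Pi_t))\le\delta_0$ for some $t$. Also $\|\Pi_<\Pi_t\|^2=\|\Pi_<\Pi_t\Pi_<\|\le1/400$. Therefore
\[
 \sqrt{\tr(\varrho\,\Pi_<)}\le\|\Pi_<\Pi_t\sqrt\varrho\|_{\mathrm{HS}}+\|(I-\Pi_t)\sqrt\varrho\|_{\mathrm{HS}}\le.05+\sqrt{\delta_0}<.1. \qedhere
\]
\end{proof}

\subsection{Extracting a code from a classical experiment}

The next lemma is a variant of the Fourier estimate in \cite{GKK+08}.

\begin{lemma}\label{lem:fourier}
Let $x$ have density $g\le e^k$ with respect to the uniform distribution on $\{\pm1\}^h$. Let $M$ be an independent uniformly random matching with $p$ edges, and put $y_{ab}=x_ax_b$. Let $\mathcal R$ be the density of $(M,y)$ with respect to a uniformly random signed matching. Then $\E[\mathcal R^2]\le2e^{k^2/h}$, where the expectation is over the uniform distribution.
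\end{lemma}

\begin{proof}
For fixed $M$, Parseval's identity shows that $\E_y[\mathcal R^2]$ is the sum of $\hat g(S)^2$ over the sets $S$ that are unions of edges of $M$. A fixed set of size $2j$, with $1\le j\le p$, is such a union with probability
\[
 \binom pj\Big/\binom h{2j}\le\Bigl(\frac{4epj}{h^2}\Bigr)^j.
\]
For $0\le\theta\le1$, hypercontractivity \cite{OD14} gives
\[
 \sum_S\theta^{|S|}\hat g(S)^2\le\|g\|_{1+\theta}^2\le e^{2k\theta}.
\]
Take $\theta=\sqrt{j/h}$ and use $2k\sqrt{j/h}\le j+k^2/h$. This gives $\sum_{|S|=2j}\hat g(S)^2\le(eh/j)^je^{k^2/h}$. Since $4e^2p/h\le1/2$,
\[
 \E[\mathcal R^2]\le1+e^{k^2/h}\sum_{j\ge1}(4e^2p/h)^j\le2e^{k^2/h}. \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:code}
Suppose a classical experiment $\sP$ solves every problem $(\cC_0^\Lambda,\cC_1^\Lambda)$ with error $.01$. Then there is a set of $L=\lfloor e^{k/2}/10\rfloor$ strings and a decoder that recovers each string $x$ in the set, with probability at least $2/3$, from the data that $\sP$ assigns to $\rho_x$.
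\end{lemma}

\begin{proof}
Let $P_x$ be the law of the data, and let $f_x$ be its density with respect to a common dominating measure. We build the set greedily, in the manner of Feinstein \cite{Fei54}. Choose $x^1$ arbitrarily, and let $D_1$ be the whole sample space. Given $x^1,\dots,x^j$ with $j<L$, put $F=\sum_{i\le j}f_{x^i}$. Look for an $x$ with
\begin{equation}\label{eq:greedy}
 P_x[f_x>12LF]\ge3/4.
\end{equation}
If there is one, set $x^{j+1}=x$ and $D_{j+1}=\{f_x>12LF\}$. This string is necessarily new, and $P_{x^i}[D_{j+1}]\le1/(12L)$ for each $i\le j$.

If the process reaches $L$ strings, decode to the largest index $j$ such that $D_j$ contains the data. The error is at most $1/4+1/12=1/3$.

It remains to rule out that \eqref{eq:greedy} fails for every $x$ at some step. Suppose it does. Draw $x$ uniformly and then $\omega\sim P_x$. Define
\[
 u_x=f_x\cdot\mathbf 1[f_x\le12LF],\qquad \bar u=\E_xu_x,
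\]
so that $\int\bar u>1/4$. Call $(x,\omega)$ \emph{good} if $f_x(\omega)\le12LF(\omega)$ and $\bar u(\omega)>F(\omega)/(8L)$. Since $\int F\le L$, the pair is good with probability at least $1/4-1/8=1/8$. Conditioned on $\omega$ and on goodness, $x$ has density
\[
 u_x(\omega)/\bar u(\omega)\le96L^2\le e^k.
\]

Next toss an independent fair coin $b$, and let $\Lambda$ consist of $J$ independent uniformly random signed matchings. If $b=1$, choose one of them uniformly and reset its signs so that its score at $x$ is $1$. When $b=1$ we always have $\rho_x\in\cC_1^\Lambda$. When $b=0$, Hoeffding's inequality gives $\rho_x\in\cC_0^\Lambda$ except with probability $Je^{-p/8}\le.001$. By the hypothesis on $\sP$, the coin can be guessed from $(\omega,\Lambda)$ with error at most $.011$.

On the other hand, condition on $\omega$ and on goodness. The coin remains fair. The likelihood ratio of $\Lambda$ between $b=1$ and $b=0$ is the average of $J$ copies of the density $\mathcal R$ from Lemma~\ref{lem:fourier}, and these are independent under $b=0$. The $\chi^2$-divergence is thus at most $2e^{s_0}/J\le.002$, so the total variation distance is below $.03$. Any guess of $b$ therefore errs with overall probability at least $\frac18\cdot\frac{.97}2>.06$. This is a contradiction.
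\end{proof}

\subsection{Consequences for testing}

\begin{proof}[Proof of Theorem~\ref{thm:general}(ii)]
Let $\mathcal X$ be the set from Lemma~\ref{lem:code}. Every bipartition of $\mathcal X$ defines a problem that $\sP$ solves with error $1/3$. Since $\sP\sqsubseteq\sQ_m$, each of these problems is solved with error $1/8$ by $m'=O(m)$ copies.

Let $x$ be uniform in $\mathcal X$, and let $\hat x$ be the outcome of the pretty good measurement for the ensemble $\{\rho_x^{\otimes m'}\}_{x\in\mathcal X}$. Grouping its outcomes by a bipartition gives the pretty good measurement for that bipartition. By Barnum and Knill \cite{BK02}, its average error is at most twice the optimum, hence at most $1/4$. A uniformly random bipartition separates two distinct strings with probability $1/2$. It follows that $\Pr[\hat x\ne x]\le1/2$.

Consider the purifications $Z_x=e^{\tau R_x}\sqrt\sigma$. For any $m''\ge m'$, one can obtain $\rho_x^{\otimes m'}$ from $\ket{Z_x}^{\otimes m''}$. The inequalities of Holevo and Fano then bound the entropy $\mathrm S$ of the average state:
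\begin{equation}\label{eq:fano}
 \mathrm S\bigl(\E_{x\in\mathcal X}\kb{Z_x}{Z_x}^{\otimes m''}\bigr)\ \ge\ \tfrac12\log L-\log2\ \ge\ k/5.
\end{equation}

Set $E=c_0k/\log(eh/k)$, with $c_0$ a small universal constant. Since $k\le h$,
\[
 E\log\bigl(e(1+h/E)\bigr)\le c_0k\bigl(2+\log(2/c_0)\bigr)\le k/10.
\]
We claim that $m'>E/(3\tau^2)$. If not, we may take $m''=\lfloor E/(3\tau^2)\rfloor$ in \eqref{eq:fano}. For $e=(i,j)$, put $\gamma_e=(\beta_i+\beta_j)/(\beta_i-\beta_j)\le3$. We have $\tr(\sigma R_x)=0$ and $\tr(\sigma R_xR_{x'})=-\frac1h\sum_e\gamma_ex_ex'_e$. Therefore
\[
 \langle Z_x|Z_{x'}\rangle=\tr\bigl(\sigma e^{-\tau R_x}e^{\tau R_{x'}}\bigr)=1-\frac{\tau^2}{2h}\sum_e\gamma_e(x_e-x'_e)^2+O(\tau^3),
\]
where the last constant depends on $\sigma$.

As $\tau\to0$, the Gram matrix of the $2^h$ vectors $\ket{Z_x}^{\otimes m''}$ thus converges to the Gram matrix of the $h$-mode coherent states with real amplitudes $x_e\sqrt{E\gamma_e/(3h)}$. Each of these has mean particle number at most $E$. The entropy of a uniform mixture of pure states is a continuous function of their Gram matrix, and there are only finitely many possible sets $\mathcal X$. So by \eqref{eq:entropy}, once $\tau$ is small enough in terms of $\sigma$ and $s$, the left side of \eqref{eq:fano} is at most $k/10+1<k/5$. This is a contradiction.

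If $\sigma$ is pure, no limit is needed. The $m''$-fold powers of \eqref{eq:pure} lie in $\mathrm{Sym}^{m''}(\C^{h+1})$. This space embeds isometrically in the Fock space of $h$ modes, by forgetting the occupation of $\ket1$. The mean particle number is $m''\sin^2\tau\le E$, so \eqref{eq:entropy} gives the contradiction for every $\tau\le1$.

This proves the claim. Now $m'=O(m)$, $\tau=O(\eps)$, $k=\sqrt{sh/C_1}$ and $\log(eh/k)=O(\log(eh/s))$, and the stated bound follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $\sigma$ of rank $r'=\min\{r,\lfloor d/2\rfloor\}$. Then $rd/6\le r'(d-r')\le h(\sigma)\le rd$, and $\sigma$ is pure if $r=1$. All states in $\cF_\eps$ have rank at most $r$. The first claim is now Theorem~\ref{thm:general}.

For the second, take $s=C_1$ and $\eps=\sqrt{s/n}$. By part (i), $\sQ_n$ solves all the problems with error $.01$, and hence so does $\sP$. Part (ii) gives $m\ge c\,n\sqrt{rd}/\log(rd)$.
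\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}(b)]
Again take $s=C_1$ and $\eps=\sqrt{s/n}$. Since $\sigma$ has full rank, $\cF_\eps\subset\cS_\kappa(\sigma)$ for large $n$. As before, $\sP$ solves all the problems with error $.01$, and Theorem~\ref{thm:general}(ii) gives $m\ge c\,n\sqrt h/\log h$.
\end{proof}

\end{document}
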